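# Accelerating Nonconvex Block-Coordinate Optimization via Sequential Reflections

Claude

*Autonomous unpublished manuscript*

## Abstract

For quadratic losses, Young's theorem says that over-relaxed sequential updates in a suitable order can be polynomially faster than simultaneous ones. We prove a global counterpart for nonconvex losses with Lipschitz gradient and Hessian, and we classify all acyclic delay patterns. With a *consistent* pattern, such as alternation between any two blocks, a descent method with no momentum and no restarts finds an $\varepsilon$-stationary point in $O(\varepsilon^{-7/4})$ sweeps. No zero-respecting method has a better exponent. Every other pattern, including Jacobi, needs $\Theta(\varepsilon^{-2})$ sweeps under its best constant step parameters. The same block step finds approximate local minima in $\tilde O(\varepsilon^{-7/4})$ sweeps. It also attains the accelerated $1/K^2$ and square-root-of-condition-number rates on convex and strongly convex losses with Lipschitz Hessian.

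## 1 Introduction

Many learning problems split their parameters into blocks, such as the factors of a low-rank model or the personal and shared weights of a federated model. *Jacobi* (JC) iteration moves all blocks from a common state. *Gauss–Seidel* (GS) iteration lets each block see the moves made before it. GS gives up parallelism, so one wants to know how much it can gain in return.

Zhu et al. (2026) study this question for nonconvex losses with Lipschitz Hessian. They describe update schemes by delay patterns and express the loss gap through cross-block curvature. Their comparison is perturbative: it covers $O(1/\eta)$ gradient steps of a small size $\eta$, during which the schemes stay within $O(\eta)$ of each other. It cannot tell whether one scheme has a better convergence rate. For linear systems, Young (1954) proved such a separation, but its classical nonlinear extensions hold only near a nondegenerate minimizer.

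We establish the separation globally and without convexity. The method is a regularized block Newton step with the block Hessian *halved*, so that each block jumps to the opposite side of its own valley. Our contributions are as follows.

- We determine the worst-case complexity of every acyclic delay pattern. It is $\Theta(\varepsilon^{-7/4})$ for consistent patterns and $\Theta(\varepsilon^{-2})$ for all others (Theorem 1).
- We give an explicit upper bound with no logarithms, in which only cross-block curvature replaces the smoothness constant (Theorem 2). It extends to classical over-relaxed alternating least squares (Corollary 1).
- We obtain accelerated rates for approximate local minima and for convex losses (Theorems 3 and 4).

## 2 Related Work

**Coordinate descent methods.** Standard guarantees for block descent without momentum are $O(1/K)$ for convex losses (Beck and Tetruashvili, 2013) and $O(\varepsilon^{-2})$ for nonconvex ones (Cai et al., 2023). The order can change the dependence on dimension (Sun and Ye, 2021). Random permutations remove this loss but remain linear in the condition number (Li and Sun, 2026). Accelerated alternating methods use auxiliary momentum sequences (Guminov et al., 2021). Our cubic term comes from Nesterov and Polyak (2006), and Doikov and Richtárik (2018) applied it blockwise.

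**Theory of iterative methods.** Consistent orderings and their reduction to two colors are due to Young (1954). Ortega and Rheinboldt (1970) give the local nonlinear theory of successive over-relaxation (SOR). Garabedian (1956) viewed SOR as a damped wave equation, and Miyatake et al. (2018) viewed it as an energy-dissipating discrete gradient method. Both views motivate our step.

**Nonconvex acceleration.** Momentum methods reach $\tilde O(\varepsilon^{-7/4})$ (Carmon et al., 2017; Jin et al., 2018), and restarts remove the logarithm (Li and Lin, 2023). We borrow the evaluation of the gradient at a window average from Li and Lin (2023) and Marumo and Takeda (2024). The two-trajectory argument at saddle points comes from Jin et al. (2017). Carmon et al. (2021) proved an $\Omega(\varepsilon^{-12/7})$ first-order lower bound. As we recall it, Zhou (2026) raised this to $\Omega(\varepsilon^{-7/4})$ with a chain of blocks. We claim no priority for that exponent, and we prove the two-block version that we need.

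**Applications in machine learning.** Over-relaxation speeds up alternating low-rank optimization (Oseledets et al., 2023) and Sinkhorn's algorithm (Thibault et al., 2021). The accelerated rates proved in those works are local.

To our knowledge, no earlier result gives a global rate better than $\varepsilon^{-2}$ for momentum-free block descent on general nonconvex losses.

## 3 Preliminaries

### 3.1 Block-Coordinate Optimization

We minimize $\mathcal L(\theta)$ over $\theta=(\theta_1,\dots,\theta_N)\in\mathbb R^d$. Norms are Euclidean or spectral. Write $H=\nabla^2\mathcal L$, with blocks $H_{ij}$ and block-diagonal part $D$.

**Assumption 1.** For positive constants $L,\rho,\Delta$ and all $\theta,\theta'$,
$$\|H(\theta)\|\le L,\qquad \|H(\theta)-H(\theta')\|\le\rho\|\theta-\theta'\|,\qquad \mathcal L(\theta^0)-\inf\mathcal L\le\Delta .$$

A graph $\Gamma$ on $[N]$ is a *coupling graph* if $H_{ij}\equiv0$ whenever $i\ne j$ are not adjacent. The size of the cross-curvature is $\Lambda=\sup_\theta\|H-D\|$. When $\Gamma$ is bipartite, $\Lambda\le L$.

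**Definition 1 (Block step).** Given $\beta,\sigma,M\ge0$, a block with gradient $g_i$ and Hessian $H_{ii}$ moves by a minimizer $s$ of
$$g_i^\top s+\tfrac12 s^\top(\beta H_{ii}+\sigma I)s+\tfrac M3\|s\|^3 .$$
The parameters are *stable* if $\beta L+\sigma\ge L/2$. The *reflection step* has $\beta=\frac12$, $M=\rho$ and $\sigma>0$.

This family contains gradient steps ($\beta=M=0$), regularized block Newton steps ($\beta=1$) and Newton–SOR ($\beta=1/\omega$, $\sigma=M=0$). Unstable parameters increase the loss near the minimizer of $Lx^2/2$, so we exclude them.

### 3.2 Update Schemes via Delay Patterns

Following Zhu et al. (2026), a *delay pattern* is an acyclic set $\mathcal S$ of ordered pairs. In sweep $k$, block $i$ evaluates $g_i$ and $H_{ii}$ using $\theta_j^{k+1}$ if $(i,j)\in\mathcal S$, and using $\theta_j^k$ otherwise. JC is the empty pattern.

**Definition 2 (Consistency).** The pattern $\mathcal S$ is *consistent* with $\Gamma$ if there are integer levels $\tau(i)$ such that every edge can be written $\{i,j\}$ with $(i,j)\in\mathcal S$ and $\tau(i)=\tau(j)+1$.

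GS on two blocks is always consistent, and JC is inconsistent as soon as $\Gamma$ has an edge. A consistent pattern exists exactly when $\Gamma$ is bipartite. In that case write $\theta=(x,y)$ for the two color classes. A *two-color sweep* updates all blocks of $x$ and then all blocks of $y$. Every consistent pattern reduces to this form (Appendix A.2).

## 4 The Main Theorem

This section states and interprets the results. The proofs are in Appendices A–E.

### 4.1 Main Result

A *blockwise average* of $K$ sweeps is a point whose $i$-th block lies in the convex hull of $\theta_i^0,\dots,\theta_i^K$ for every $i$. Consider all losses, of any block dimensions, that satisfy Assumption 1 and have coupling graph $\Gamma$. Let $K_{\mathcal S}(\varepsilon)$ be the least $K$ for which one stable triple $(\beta,\sigma,M)$ guarantees, on all these losses, a blockwise average with gradient norm at most $\varepsilon$.

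**Theorem 1 (Main Theorem).** Let $\Gamma$ have at least one edge, and let $\mathcal S$ be acyclic. For all sufficiently small $\varepsilon$,
$$\boxed{K_{\mathcal S}(\varepsilon)=\begin{cases}\Theta\big(\Delta L^{1/2}\rho^{1/4}\,\varepsilon^{-7/4}\big)&\text{if $\mathcal S$ is consistent with }\Gamma,\\[2pt] \Theta\big(\Delta L\,\varepsilon^{-2}\big)&\text{otherwise.}\end{cases}}$$
The constants are absolute in the first case and depend only on $N$ in the second.

In particular, GS has a better exponent than JC when the parameters are split into two blocks.

The order matters as well. On a four-cycle, the GS order $1,3,2,4$ is consistent, while $1,2,3,4$ is not. These orders have the same one-step cross-curvature in the sense of Zhu et al. (2026), so that statistic cannot detect the difference.

### 4.2 Multi-Step Dynamics

**Lemma 1 (One reflection).** If a reflection step moves block $i$ from $\theta$ to $\theta+s$, then
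$$\mathcal L(\theta)-\mathcal L(\theta+s)\ge\sigma\|s\|^2+\tfrac56\rho\|s\|^3 .$$
Moreover, both $\nabla_i\mathcal L(\theta+s/2)$ and $\frac12\big(\nabla_i\mathcal L(\theta)+\nabla_i\mathcal L(\theta+s)\big)$ have norm at most $\sigma\|s\|+\frac54\rho\|s\|^2$.

The step lowers the loss for every $\sigma>0$, even on a nonconvex block. For small $\sigma$ it nearly reverses the block gradient, so gradients cancel over a window of sweeps.

Let $z_t=(x_t,y_t)$, $0\le t\le m$, be successive two-color iterates, with $m$ even. Define the window average and the path length by
$$\hat z=\sum_{t=0}^{m-1}a_t\Big(\frac{x_t+x_{t+1}}2,\;y_t\Big),\qquad a_t=\frac{2\min\{2t+1,\,2m-2t-1\}}{m^2},\qquad \ell=\sum_{t=0}^{m-1}\|z_{t+1}-z_t\| .$$

**Lemma 2 (Gradient cancellation).** For reflection steps,
$$\|\nabla\mathcal L(\hat z)\|\le\Big(\frac{3\sigma}m+\frac{\Lambda}{m^2}\Big)\ell+3\rho\ell^2 .$$

The acceleration comes from the factor $m^{-2}$ on the cross-curvature.

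**Theorem 2 (Stationary points).** Put $\lambda=\sqrt{\rho\varepsilon}$. Let $m$ be the least positive even integer with $m\ge\sqrt{\Lambda/\lambda}$. Run two-color reflection sweeps with $\sigma=\lambda m$, and group them into windows of length $m$. The first window in which the loss drops by at most $\varepsilon^2/(25\lambda)$ satisfies $\|\nabla\mathcal L(\hat z)\|\le\varepsilon$. It ends after at most
$$\Big(2+\frac{\Lambda^{1/2}}{(\rho\varepsilon)^{1/4}}\Big)\Big(1+\frac{25\,\Delta\rho^{1/2}}{\varepsilon^{3/2}}\Big)$$
sweeps. Any consistent pattern needs at most $N$ more.

The average serves only as output and never enters the iteration. The bound does not involve the curvature inside the blocks. At $\Lambda=0$ it reduces to the $\varepsilon^{-3/2}$ rate of cubic Newton.

### 4.3 Local Minima and Convex Losses

A *kick* of radius $r_0$ at $z$ adds a vector drawn uniformly from $\{\xi:\|\xi\|\le r_0,\ \xi^\top\nabla\mathcal L(z)\le0\}$.

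**Theorem 3 (Approximate local minima).** Let $\lambda=\sqrt{\rho\varepsilon}\le L$ and $p\in(0,1)$. For a large absolute constant $C$, put
$$\iota=C\log\frac{2dL(1+\Delta\lambda/\varepsilon^2)}{\lambda p}.$$
Run two-color reflection sweeps with a kick before each window, using the parameters of Appendix C. With probability at least $1-p$, the method returns $\hat z$ with $\|\nabla\mathcal L(\hat z)\|\le\varepsilon$ and $H(\hat z)\succeq-2\sqrt{\rho\varepsilon}\,I$. The number of sweeps is
$$O\Big(\iota^{11}\,\frac{L^{1/2}}{(\rho\varepsilon)^{1/4}}\Big(1+\frac{\Delta\rho^{1/2}}{\varepsilon^{3/2}}\Big)\Big).$$

The method never evaluates an off-diagonal Hessian block, yet it escapes saddles whose negative curvature lies across blocks.

**Theorem 4 (Convex losses).** Under Assumption 1, let $\mathcal L$ be convex with minimizer $z^*$, and run two-color reflection sweeps.

(a) Suppose the initial sublevel set lies within distance $R$ of $z^*$. With $\sigma=1024L/(t+1024)$ in sweep $t=0,1,\dots$,
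$$\mathcal L(z_K)-\mathcal L(z^*)=O\big((L+\rho R)R^2/K^2\big).$$

(b) Suppose $\mathcal L$ is $\mu$-strongly convex. With $\sigma=\sqrt{L\mu}$, the loss gap falls below $\varepsilon\le\Delta$ within
$$O\Big(\sqrt{L/\mu}\,\log(2\Delta/\varepsilon)+(\rho^2\Delta/\mu^3)^{1/4}\Big)$$
sweeps.

Both statements concern the last iterate. Part (b) is Young's square-root rate for a nonquadratic loss, from any starting point.

### 4.4 Lower Bounds

**Theorem 5 (Slow schemes).** Let $\Gamma$ have an edge, and fix stable parameters. There is $c=c(N)>0$ with the following property. Suppose $\varepsilon^2\le cL\Delta$ and either

- $\mathcal S$ is inconsistent and $K\le cL\Delta/\varepsilon^2$, or
- $\mathcal S$ is any acyclic pattern and $K\le c\min\{1,|\beta-\frac12|\}\,L\Delta/\varepsilon^2$.

Then some strongly convex quadratic in the class has gradient norm at least $2\varepsilon$ at every blockwise average of $K$ sweeps.

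So acceleration needs both a consistent pattern and $\beta$ near $\frac12$. Plain block-gradient steps and unrelaxed block Newton steps have exponent $2$ under every pattern.

A sequence starting at $0$ is *zero-respecting* if each coordinate stays zero until its partial derivative has been nonzero at an earlier point (Carmon et al., 2021).

**Theorem 6 (Optimality of the exponent).** There is an absolute $c>0$ such that, whenever $\varepsilon\le c\min\{L^2/\rho,(\rho\Delta^2)^{1/3}\}$, some two-block loss satisfying Assumption 1 with $\theta^0=0$ has the following properties.

- Both block Hessians are everywhere diagonal and positive definite.
- The gradient norm is at least $2\varepsilon$ on the span of the first $c\Delta L^{1/2}\rho^{1/4}\varepsilon^{-7/4}$ points of any zero-respecting sequence, and at their blockwise averages.

On this loss, exact block minimization and all stable steps of Definition 1 are zero-respecting. They remain so when momentum or extrapolation is added.

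## 5 Consequences for Three Block Structures

**Low-rank models.** The two factors form two blocks. With a squared loss, classical SOR already suffices.

**Corollary 1 (Over-relaxed alternating least squares).** Let $\mathcal L$ be quadratic in each of two blocks, with block Hessians $\succeq aI$ for some $a>0$. Let Assumption 1 hold on the convex hull of the initial sublevel set, and take $\Lambda$ over that set. Choose $m,\sigma$ as in Theorem 2 and set $1/\omega=\frac12+\sigma/L$. Then the alternating update
$$\theta_i\leftarrow\theta_i+\omega\big(\arg\min\nolimits_{\theta_i}\mathcal L-\theta_i\big)$$
produces an $\varepsilon$-stationary window average within the bound of Theorem 2, with $\Delta$ replaced by $L\Delta/a$.

Ridge-regularized matrix completion and matrix sensing satisfy these hypotheses, because their losses are polynomials with bounded sublevel sets.

**Federated learning.** Personal blocks interact only with the shared block, so $\Gamma$ is a star. Updating all personal blocks and then the shared block is consistent. Updating them simultaneously is not.

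**Deep networks.** When three or more layers are mutually coupled, no layerwise pattern is consistent. Merging the layers into any two groups restores consistency, at the price of larger block problems.

## 6 Conclusion and Future Work

Sequential updates improve the worst-case exponent of block descent from $2$ to $7/4$ exactly when the delay pattern is consistent. Our bounds count sweeps, and each sweep requires a cubic subproblem in each block. The classification concerns constant step parameters and worst-case losses. Stochastic gradients, and convex losses without a Lipschitz Hessian, are not covered.

## Appendix A. Proofs for One Step

### A.1 Proof of Lemma 1

The model is coercive, so it has a minimizer $s$, and
$$g_i+\tfrac12H_{ii}s=-(\sigma+\rho\|s\|)s.\tag{A.1}$$
Taylor's theorem gives
$$\mathcal L(\theta+s)-\mathcal L(\theta)\le s^\top(g_i+\tfrac12H_{ii}s)+\tfrac\rho6\|s\|^3 .$$
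Substituting (A.1) proves the first claim.

The midpoint gradient differs from the left side of (A.1) by at most $\rho\|s\|^2/8$. The mean of the endpoint gradients differs from it by at most $\rho\|s\|^2/4$. This proves the second claim. ∎

Blocks of one color do not affect each other's gradients, so the lemma can be summed over a color. For a half-sweep with displacement $e$, put $c(e)=\sum_i\|e_i\|^3$. The loss drops by at least
$$\sigma\|e\|^2+\tfrac56\rho\,c(e).\tag{A.2}$$
Since $(\sum_i\|e_i\|^4)^{1/2}\le c(e)^{2/3}\le\|e\|^2$, the midpoint gradient and the mean endpoint gradient of the moving color have norm at most
$$\sigma\|e\|+\tfrac54\rho\,c(e)^{2/3}\le\sigma\|e\|+\tfrac54\rho\|e\|^2.\tag{A.3}$$

### A.2 Reduction to two colors

Let $\mathcal S$ be consistent. Shift the levels in each component of $\Gamma$ so that they lie in $\{0,\dots,N-1\}$. Execute the update $\theta_i^k\to\theta_i^{k+1}$ at time $2k+\tau(i)$.

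At that time, a neighbor $j$ of level $\tau(i)-1$ holds $\theta_j^{k+1}$, and a neighbor of level $\tau(i)+1$ holds $\theta_j^k$. These are the values prescribed by $\mathcal S$, and non-neighbors do not affect the step. The rescheduled process therefore generates the same block values.

By Lemma 1, its loss never increases. From the first even time that is at least $N-1$, it alternates between all even levels and all odd levels. It is then a two-color process whose initial gap is at most $\Delta$, and its window averages are blockwise averages of the original iterates.

## Appendix B. Stationary Points

### B.1 Proof of Lemma 2

For $0\le t<m$, define the midpoints of the two half-sweeps and a second set of weights:
$$A_t=\Big(\frac{x_t+x_{t+1}}2,\,y_t\Big),\qquad B_t=\Big(x_{t+1},\,\frac{y_t+y_{t+1}}2\Big),\qquad b_t=\frac{2\min\{2t+2,\,2m-2t-2\}}{m^2}.$$
Since $m$ is even, $\sum a_t=\sum b_t=1$. All weights are at most $2/m$. We have $\hat z=\sum a_tA_t$, and we put $\check z=\sum b_tB_t$. Set all weights to zero outside $0\le t<m$.

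We first compare the two averages. For $0\le t<m$ we have $a_t=(b_{t-1}+b_t)/2$, and also $b_{m-1}=0$. Hence their $y$-components agree.

The coefficient of $x_t$ in $\hat z-\check z$ is $(a_{t-1}+a_t)/2-b_{t-1}$. This vanishes except at $t=0,m/2,m$, and we get
$$\hat z-\check z=\Big(\frac{x_0-2x_{m/2}+x_m}{m^2},\;0\Big).$$
Only the cross-Hessian acts on this difference in the $y$-gradient. Therefore
$$\|\nabla_y\mathcal L(\hat z)-\nabla_y\mathcal L(\check z)\|\le\Lambda\ell/m^2.\tag{B.1}$$

Next, expand each $\nabla\mathcal L(A_t)$ about $\hat z$. The linear terms cancel in the weighted sum, so
$$\Big\|\nabla\mathcal L(\hat z)-\sum a_t\nabla\mathcal L(A_t)\Big\|\le\frac\rho2\sum a_t\|A_t-\hat z\|^2\le\frac\rho2\sum a_t\|A_t-z_0\|^2\le\frac\rho2\ell^2.\tag{B.2}$$
The same bound holds for $\check z$ and the $B_t$.

Finally, (A.3) and $m\ge2$ give
$$\sum a_t\|\nabla_x\mathcal L(A_t)\|+\sum b_t\|\nabla_y\mathcal L(B_t)\|\le\frac2m\Big(\sqrt2\,\sigma\ell+\frac54\rho\ell^2\Big)\le\frac{3\sigma\ell}m+2\rho\ell^2.\tag{B.3}$$
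Add (B.1), both versions of (B.2), and (B.3). ∎

### B.2 Proof of Theorem 2

Let $\delta$ be the loss drop in a window. By (A.2) and Cauchy–Schwarz, $\ell^2\le m\delta/\sigma=\delta/\lambda$.

If $\delta\le\varepsilon^2/(25\lambda)$, then $\ell\le\varepsilon/(5\lambda)$. Lemma 2 then gives
$$\|\nabla\mathcal L(\hat z)\|\le4\lambda\ell+3\rho\ell^2\le\tfrac45\varepsilon+\tfrac3{25}\varepsilon\le\varepsilon .$$
At most $25\Delta\lambda/\varepsilon^2$ windows have a larger drop, and $m\le2+\sqrt{\Lambda/\lambda}$. Appendix A.2 covers general consistent patterns. ∎

### B.3 Proof of Corollary 1

The step satisfies $g_i+\frac12H_{ii}s=-(\sigma/L)H_{ii}s$, and the Taylor expansion within a block is exact. So the loss drops by at least $(a\sigma/L)\|s\|^2$, and the midpoint gradient has norm at most $\sigma\|s\|$.

All points used in Appendix B.1 lie in the convex hull of the sublevel set, so Lemma 2 holds. Now repeat Appendix B.2 with $\ell^2\le L\delta/(a\lambda)$. ∎

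## Appendix C. Proof of Theorem 3

Here $C$ denotes absolute constants that do not depend on $\iota$. Ties in Definition 1 are broken by a fixed measurable rule. Set
$$\chi=\iota^{-3},\qquad\alpha=\chi\sqrt{\lambda/L},\qquad\sigma=\frac\lambda{4\alpha},\qquad r=\frac{\chi\lambda}\rho .$$
Let $m$ be the least even integer with $m\ge\iota/\alpha$, so that $\iota\le\alpha m\le3\iota$. Put $\delta_0=\sigma r^2/m$ and $r_0=\sqrt{\delta_0/L}\le r$.

Call a window *quiet* if its sweeps lower the loss by at most $\delta_0$. By (A.2), a quiet window has $\ell\le r$. The method returns the average of the first quiet window.

### C.1 Running time and gradient

A kick raises the loss by at most $Lr_0^2/2=\delta_0/2$. The number of windows is therefore at most
$$1+2\Delta/\delta_0\le1+24\iota^7\Delta\lambda/\varepsilon^2 .$$
Each has $m\le3\iota^4\sqrt{L/\lambda}$ sweeps, which gives the stated running time.

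In a quiet window, Lemma 2 gives $\|\nabla\mathcal L(\hat z)\|\le2\lambda r+3\rho r^2\le\varepsilon$.

Let $z$ be the point before the kick. Then $\|\hat z-z\|\le2r$, so $H(z)\succeq-\lambda I$ implies $H(\hat z)\succeq-2\lambda I$. It remains to show that a quiet window is unlikely when $H:=H(z)$ has a unit eigenvector $v$ with eigenvalue $h\le-\lambda$.

### C.2 Two quiet runs must start close together

Suppose two kicks differ by $\nu v$ and both lead to quiet windows. Both runs stay within $2r$ of $z$. Let $w_t$ be their difference, and put
$$b_t=w_{t+1}-w_t,\qquad\bar w_t=\tfrac12(w_t+w_{t+1}),\qquad Y_t=b_t-\alpha\bar w_t .$$
Let $X$ be one half of the projection onto the $y$-coordinates, and put $J=XH-HX$. Then $J$ is skew-symmetric, $\|J\|\le L$, and
$$\tfrac12H+J=\begin{pmatrix}\frac12H_{xx}&0\\H_{yx}&\frac12H_{yy}\end{pmatrix}.$$

Subtract the equations (A.1) of the two runs. All Hessians involved are within $2\rho r$ of $H$. Corresponding Hessians of the two runs differ by at most $\rho(\|w_t\|+\|b_t\|)$, and they multiply steps of norm at most $r$. The map $s\mapsto\|s\|s$ is $2r$-Lipschitz on such steps. Hence
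$$(\sigma I+J)b_t+H\bar w_t=e_t,\qquad\|e_t\|\le C\chi\lambda(\|\bar w_t\|+\|b_t\|).\tag{C.1}$$

Define the quadratic form
$$\Phi(w)=\tfrac12w^\top Hw+\tfrac{\alpha\sigma}2\|w\|^2-\alpha\,w^\top XHw ,$$
which satisfies $|\Phi(w)|\le2L\|w\|^2$. Take the inner product of (C.1) with $Y_t$, and use
$$\bar w_t^\top Jb_t=w_{t+1}^\top XHw_{t+1}-w_t^\top XHw_t-2(H\bar w_t)^\top Xb_t .$$
This yields
$$\Phi(w_{t+1})-\Phi(w_t)-2\alpha\Phi(\bar w_t)=-\sigma\|Y_t\|^2+(e_t-2\alpha XH\bar w_t)^\top Y_t .\tag{C.2}$$

We bound the error terms. The parameters satisfy $\lambda=4\alpha\sigma$ and $\alpha(\sigma+L)\le5\chi\sigma$. Also $\|b_t\|\le\|Y_t\|+\alpha\|\bar w_t\|$. Expressing $H\bar w_t$ through (C.1) gives
$$\|e_t-2\alpha XH\bar w_t\|\le C\chi\sigma(\|Y_t\|+\alpha\|\bar w_t\|),\qquad \alpha|\Phi(b_t)|\le C\chi\sigma(\|Y_t\|^2+\alpha^2\|\bar w_t\|^2).$$
We also have $2\Phi(\bar w_t)=\Phi(w_t)+\Phi(w_{t+1})-\frac12\Phi(b_t)$ and $\|\bar w_t\|\le2\|w_t\|+\|Y_t\|$. For large $\iota$, (C.2) therefore implies
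$$(1-\alpha)\Phi(w_{t+1})-(1+\alpha)\Phi(w_t)\le-\tfrac\sigma4\|Y_t\|^2+C\chi\sigma\alpha^2\|w_t\|^2.\tag{C.3}$$

Put $G=\frac{1+\alpha}{1-\alpha}$ and $q=\frac{2+\alpha}{2-\alpha}$. Then $1\le G/q^2\le e^{\alpha^3}$, so $q^{2t}\le G^t\le2q^{2t}$ for $t\le m$.

Let $S=\sum_{t<m}q^{-2t}\|Y_t\|^2$. The increments of $q^{-t}w_t$ equal $q^{-t}Y_t/(1+\alpha/2)$. Hence $q^{-2t}\|w_t\|^2\le2\nu^2+2mS$ for $t\le m$. Divide (C.3) by $(1+\alpha)G^t$ and sum to obtain
$$G^{-m}\Phi(w_m)\le\Phi(w_0)-\frac{\sigma S}{16}+C\chi\sigma\alpha^2m(\nu^2+mS).$$
Here $\chi\alpha^2m^2\le9/\iota$ and $\chi\sigma\alpha^2m\le\lambda/\iota^2$. Moreover,
$$\Phi(w_0)\le\nu^2\big(\tfrac12(1-\alpha)h+\tfrac\lambda8\big)\le-\tfrac14\lambda\nu^2 .$$
For large $\iota$, it follows that $\Phi(w_m)\le-G^m\lambda\nu^2/8\le-e^{2\iota}\lambda\nu^2/8$. But $|\Phi(w_m)|\le32Lr^2$, so
$$|\nu|\le\nu_*:=16r\sqrt{L/\lambda}\,e^{-\iota}.$$

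### C.3 Probability

The kicks that lead to a quiet window meet each line parallel to $v$ in a set of diameter at most $\nu_*$. The volume of the unit ball in dimension $d-1$ is at most $\sqrt d$ times its volume in dimension $d$. So the conditional probability of a quiet window is at most
$$2\sqrt d\,\nu_*/r_0\le C\sqrt{d\iota}\,(L/\lambda)e^{-\iota}.$$
A union bound over the windows counted in Appendix C.1 gives total probability at most $p$. ∎

## Appendix D. Proof of Theorem 4

### D.1 One window

Consider $k$ sweeps whose values of $\sigma$ all lie in $[L/(2k),\,2L/k]$. Let $Z_0,\dots,Z_{2k}$ be the half-sweep iterates, and suppose they lie within $R$ of $z^*$. Let $G$ be the initial loss gap and $\delta$ the loss drop.

Write $g_j=\nabla\mathcal L(Z_j)$, $E_j=Z_j-z^*$ and $e_j=Z_j-Z_{j-1}$. Let $\Pi_j$ project onto the color moved in half-sweep $j$, so that $\Pi_j+\Pi_{j+1}=I$. Put
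$$s_j=\tfrac12\Pi_j(g_j+g_{j-1}),\qquad h_j=\tfrac12\Pi_j(g_j-g_{j-1}),\qquad w_j=\frac{\min\{j,\,2k-j\}}{k^2}.$$
The weights sum to one and vanish at both ends. Also $\|h_j\|\le L\|e_j\|/2$. By monotonicity of the loss and convexity,
$$\begin{aligned}G-\delta&\le\sum_jw_j\,g_j^\top E_j\\&=\sum_{j=1}^{2k}\Big[s_j^\top(w_jE_j+w_{j-1}E_{j-1})+h_j^\top(w_jE_j-w_{j-1}E_{j-1})\Big]\\&\le\frac{2R}k\sum_j\|s_j\|+\frac L2\sum_j\|e_j\|\Big(\frac{\|e_j\|}k+\frac R{k^2}\Big).\end{aligned}$$

By (A.2) and Hölder's inequality,
$$\sum\|e_j\|^2\le\frac{2k\delta}L,\qquad\sum\|e_j\|\le2k\sqrt{\frac\delta L},\qquad\sum c(e_j)^{2/3}\le(2k)^{1/3}\Big(\frac{6\delta}{5\rho}\Big)^{2/3}.$$
Bound $\|s_j\|$ by (A.3), and put $A=LR^2/k^2$ and $B=\rho R^3/k^2$. We get
$$G\le2\delta+9\sqrt{A\delta}+4B^{1/3}\delta^{2/3}.$$
One of the three terms is at least $G/3$. Therefore
$$\delta\ge\frac G{729}\min\Big\{1,\ \frac GA,\ \sqrt{\frac GB}\Big\}.\tag{D.1}$$

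### D.2 The two rates

(a) Split the run into stages $s=0,1,\dots$, where stage $s$ has $1024$ windows of length $k=2^s$. Throughout stage $s$, $\sigma\in[L/(2k),L/k]$. Put $E=(L+\rho R)R^2$, which bounds the initial gap.

While $G\ge E4^{-s}$, (D.1) contracts the gap by a factor $1-1/729$ per window. Since $(1-1/729)^{1024}\le1/4$, induction shows that the gap after stage $s$ is at most $E4^{-s}$. That stage ends at sweep $1024(2^{s+1}-1)$, and monotonicity covers the remaining values of $K$.

(b) Use windows of length $k=\lceil\sqrt{L/\mu}\rceil$, so that $\sigma\in[L/k,2L/k]$. In each window take $R=\sqrt{2G/\mu}$. Then $A\le2G$ and $B\le2G\rho R/L$.

By (D.1), the gap halves within $O(1+\sqrt{\rho R/L})$ windows. Over successive halvings the second term sums geometrically, starting from $R\le\sqrt{2\Delta/\mu}$. Multiplying by $k$ gives the claim. ∎

## Appendix E. Lower Bounds and Proof of the Main Theorem

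In each construction, unused blocks get a separate strongly convex quadratic and start at its minimizer, so they never move.

### E.1 Proof of Theorem 5

Put $\mu=8\varepsilon^2/\Delta$ and $R=\Delta/(2\varepsilon)$. By hypothesis, $\mu/L$ is small. Each example is a quadratic form with least eigenvalue $\mu$, started at $Ru$ for a corresponding unit eigenvector $u$. Its initial gap is $\Delta$. Every point within $R/2$ of the start has gradient norm at least $\mu R/2=2\varepsilon$, so it suffices to bound how far the blocks move.

The diagonal blocks will be $aI$ with $0<a<L$. A step then satisfies
$$g_i+\tfrac a2s+\gamma(\|s\|)s=0,\qquad\gamma(t)=\gamma_0+Mt,\qquad\gamma_0=(\beta-\tfrac12)a+\sigma .$$
Stability gives $\gamma_0\ge|\beta-\frac12|\min\{a,L-a\}\ge0$. A step taken from the current values of its neighbors lowers the loss by exactly $\gamma(\|s\|)\|s\|^2$.

Call an edge *stale* if neither of its orientations is in $\mathcal S$.

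**A stale edge.** Place two scalar blocks on the edge, with diagonal entries $a=(L+\mu)/2$ and off-diagonal entries $-(L-\mu)/2$. The two blocks stay equal. Each sweep multiplies them by a factor in $[1-4\mu/L,\,1]$. For $K\le L/(8\mu)$, all blockwise averages are within $R/2$ of the start.

**A sequential edge with $\beta\ne\frac12$.** Use the same quadratic. Now $\gamma_0\ge|\beta-\frac12|L/4$, and each block moves at most $\sqrt{K\Delta/\gamma_0}$ in total. For $K\le\gamma_0R^2/(8\Delta)$, all blockwise averages are again within $R/2$ of the start.

These two cases prove the second alternative of the theorem. They also prove the first when some edge is stale.

**An unbalanced cycle.** Suppose $\mathcal S$ is inconsistent and has no stale edge. Assign levels along a spanning forest. Some remaining edge violates Definition 2. It closes a simple cycle, of length $3\le n\le N$, with unequal numbers of forward and backward edges. Constants below depend only on $n$.

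Give each block of the cycle the space $\mathbb R^2=\mathbb C$. Let $P$ be the cyclic shift and $\varphi=\pi/(2n)$. Take $\mathcal L=\frac12\theta^*H\theta$ with
$$H=\mu I+\tfrac L5\big(2\cos\varphi\,I-e^{\mathrm i\varphi}P-e^{-\mathrm i\varphi}P^*\big).$$
The vector $u=\mathbf 1/\sqrt n$ has eigenvalue $\mu$. All other eigenvalues lie in $[\frac{2L}5(\cos\varphi-\cos3\varphi),\,L]$. The loss never increases. Hence $|u^*\theta^t|\le R$, and the component of $\theta^t$ orthogonal to $u$ has norm $O(R\sqrt{\mu/L})$.

Let $A$ have diagonal entries $a/2$, entries $H_{ij}$ for $(i,j)\in\mathcal S$, and zeros elsewhere. Then $\|A\|\le L$. Because the cycle is unbalanced,
$$|\operatorname{Im}u^*Au|\ge\frac{L\sin\varphi}{5n}.$$

With $s^t=\theta^{t+1}-\theta^t$, a sweep satisfies
$$(H\theta^t+As^t)_i+\gamma(|s_i^t|)s_i^t=0 .$$
Sum over $t<T$ and multiply by $u^*$. The preceding bounds give
$$L\|\theta^T-\theta^0\|\le C\Big(T\varepsilon+LR\sqrt{\mu/L}+\sum_{t<T}\sum_i\gamma(|s_i^t|)\,|s_i^t|\Big).\tag{E.1}$$

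Fix $Q\ge1$ and put $s_*=Q\varepsilon/L$. We use the monotonicity of $\gamma$ and the bound $\sum_{t,i}\gamma(|s_i^t|)|s_i^t|^2\le\Delta$.

- If $\gamma(s_*)\le L$, then $\gamma(s)s\le Ls_*+\gamma(s)s^2/s_*$ for all $s\ge0$. The sum in (E.1) is thus at most $nTQ\varepsilon+2LR/Q$.
- If $\gamma(s_*)>L$, then $Ls\le Ls_*+\gamma(s)s^2/s_*$ for all $s\ge0$. The same expression then bounds $L\|\theta^T-\theta^0\|$ directly.

In both cases,
$$\|\theta^T-\theta^0\|\le C\big(TQ\varepsilon/L+R/Q+R\sqrt{\mu/L}\big).$$
Choose $Q$ large and then $c$ small. The right side is at most $R/(2\sqrt n)$ for every $T\le cL\Delta/\varepsilon^2$. Every blockwise average is then within $R/2$ of the start. ∎

### E.2 Proof of Theorem 6

We take a chain of the kind used by Carmon et al. (2021) and replace each link by a long path of comparable stiffness.

**One link.** Fix an integer $m\ge1$. Let $I$ be the even indices in $[1,2m]$, and let $I'$ be those in $(4m,6m]$. For $a,a'\in\mathbb R$ and $u\in\mathbb R^{6m}$, put
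$$E(a,u,a')=\frac{m^2}2\sum_{j<6m}(u_{j+1}-u_j)^2+\frac12\sum_{j\in I}\Big(u_j-\frac a{\sqrt m}\Big)^2+\frac12\sum_{j\in I'}\Big(u_j-\frac{a'}{\sqrt m}\Big)^2 .$$
Write $V^2=\sum_j(u_{j+1}-u_j)^2$, $U=m^{-1/2}\sum_Iu_j$ and $U'=m^{-1/2}\sum_{I'}u_j$. Any two entries of $u$ differ by at most $\sqrt{6m}\,V$. This has two consequences.

First, $\|u\|^2\le12U^2+72m^2V^2$. So $E$ is $\frac1{72}$-strongly convex in $u$.

Second,
$$|a-a'|\le|a-U|+\sqrt6\,mV+|U'-a'|\le\sqrt{16E}.$$
The function $E$ is unchanged when $t$ is added to $a,a'$ and $t/\sqrt m$ to every $u_j$. Hence $\min_uE=\frac\kappa2(a-a')^2$ with $\kappa\ge\frac18$. A constant $u$ shows that $\kappa\le\frac12$.

**The chain.** Fix a smooth $\Upsilon$ with $-1\le\Upsilon'\le0$ and $\Upsilon'(0)=0$. Require $\Upsilon'=-1$ on $(-\infty,-\frac14]\cup[\frac14,\frac34]$ and $\Upsilon'=0$ on $[1,\infty)$. Fix $\zeta\in(0,1]$ with $\zeta|\Upsilon''|\le\frac12$ and $\zeta|\Upsilon'''|\le1$. With the constant $a_0=1$, define
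$$f(a,u)=\sum_{i=1}^n\big[E(a_{i-1},u^i,a_i)+\zeta\Upsilon(a_i)\big].$$
Its Hessian is $1$-Lipschitz and has norm at most $9m^2$. Also $f(0)-\inf f\le2n$.

Let one block hold the even entries of all the $u^i$, and let the other hold the remaining variables. Both block Hessians are diagonal and positive definite.

**The gradient is large whenever $a_n=0$.** Let $F(a)=\min_uf(a,u)$. The distance from $u$ to its minimizer is at most $72\|\nabla_uf\|$, and $\|\nabla^2_{au}f\|\le\sqrt2$. Therefore $\|\nabla F(a)\|\le103\|\nabla f(a,u)\|$.

Put $b_j=a_{j-1}-a_j$ and $b_{n+1}=0$, so that
$$\partial_jF=\kappa(b_{j+1}-b_j)+\zeta\Upsilon'(a_j).$$
Let $\gamma=\zeta^2/16$, and suppose that $|\partial_jF|\le\kappa\gamma$ for all $j$. Whenever $a_j<\frac34$, we then have
$$b_j\le b_{j+1}+\gamma\ \text{ if }|a_j|<\tfrac14,\qquad b_j\le b_{j+1}-\zeta\ \text{ otherwise}.\tag{E.2}$$

Let $p<n$ be the last index with $a_p\ge\frac34$, so that $b_{p+1}>0$. Let $q>p$ be the first index with $b_{q+1}\le0$. Then $a_p>a_{p+1}>\dots>a_q$. Consequently, at most $1+1/(2\sqrt\gamma)$ indices $j\in(p,q]$ have both $|a_j|<\frac14$ and $b_j>\sqrt\gamma$.

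For $p<j\le q+1$, apply (E.2) repeatedly up to the first index $j'\ge j$ with $b_{j'}\le\sqrt\gamma$. This gives
$$b_j\le\sqrt\gamma+\gamma\Big(1+\frac1{2\sqrt\gamma}\Big)\le\frac\zeta2 .$$
In particular $a_{p+1}\ge\frac14$. Then (E.2) gives $b_{p+1}\le b_{p+2}-\zeta<0$, a contradiction. We conclude that $\|\nabla f\|\ge c_0:=\gamma/824$ whenever $a_n=0$.

**Propagation and scaling.** Join two variables if they share a square in $f$. A partial derivative vanishes when its variable and all its neighbors vanish. So the $t$-th point of a zero-respecting sequence is supported within graph distance $t$ of $a_0$. The distance from $a_0$ to $a_n$ exceeds $2mn$. Thus $a_n=0$ on the span of the first $2mn$ points and at their blockwise averages.

Set $\lambda=\sqrt{2\rho\varepsilon/c_0}$ and $r=\lambda/\rho$, and take
$$\mathcal L(\theta)=\lambda r^2f(\theta/r),\qquad m=\Big\lfloor\tfrac13\sqrt{L/\lambda}\Big\rfloor,\qquad n=\Big\lfloor\frac\Delta{2\lambda r^2}\Big\rfloor .$$
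The hypothesis on $\varepsilon$ makes $m,n\ge1$, and Assumption 1 holds. When $a_n=0$, the gradient norm is at least $\lambda rc_0=2\varepsilon$. Finally, $mn=\Omega(\Delta L^{1/2}\rho^{1/4}\varepsilon^{-7/4})$. ∎

### E.3 Proof of Theorem 1

Suppose $\mathcal S$ is consistent. The upper bound is Theorem 2 with $\Lambda\le L$. For the lower bound, place the loss of Theorem 6 on one edge of $\Gamma$. Each sweep then consists of two zero-respecting steps.

Suppose $\mathcal S$ is inconsistent. The lower bound is Theorem 5. For the upper bound, take $\beta=M=0$ and $\sigma=(2\sqrt N+1)L$. Let $g$ be the gradient at the start of a sweep and $s$ the displacement of the sweep.

Each block evaluates its gradient within distance $\|s\|$ of the starting point, so $\|g+\sigma s\|\le\sqrt NL\|s\|$. The loss therefore drops by at least
$$\frac\sigma2\|s\|^2\ge\frac{\|g\|^2}{8\sigma}.$$
An $\varepsilon$-stationary iterate appears within $1+8\sigma\Delta/\varepsilon^2$ sweeps. ∎
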